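\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtcolorbox{result}{colframe=white,top=2pt,left=2pt,right=2pt,bottom=2pt}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Pairwise Preference Feedback\\ in Concave Games Is One Quarter}
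\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which payoff guarantees survive in concave games when players can only
compare their own actions. Such feedback is known not to identify external regret
or exact coarse correlated equilibria (CCE). We show that the approximate problem
has a sharp threshold. For utilities in $[0,1]$ and $\varepsilon\ge1/4$,
polynomially many comparisons suffice to compute a distribution that is an
$\varepsilon$-CCE of all concave games consistent with the preferences. For every
$\varepsilon<1/4$, finding an $\varepsilon$-CCE of an $N$-player game takes
$2^{\Omega(N)}$ comparisons, even with scalar actions, randomization and a central
coordinator. The upper bound comes from an efficient online algorithm with regret
$T/4+O(\sqrt{dT\log T})$ on any convex body in $\R^d$, for all concave
representations at once and without smoothness. The same algorithm earns a fraction
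$e^{-1/e}-o(1)$ of the best fixed geometric-mean utility. More generally, it
attains the optimal worst-case value of every continuous regret criterion that is
convex and nonincreasing in the learner's payoff. For each such criterion, that
value separates polynomial from exponential comparison complexity in games.
\end{abstract}

\section{Introduction}

No-regret learning makes a promise about payoffs. Whatever the opponents do, a
player earns almost as much as with the best fixed action. When all players learn
in this way, their empirical play approaches the coarse correlated equilibria
(CCE), which are therefore easy to compute in every concave game.

The promise relies on numerical feedback. \citet{barakat} studies continuous games
in which a player learns only which of two actions is better against the current
opponents, and proves that the classical theory then breaks down. One trajectory
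can have zero regret for one utility representation of the preferences and linear
regret for another. Moreover, a distribution is a CCE for all representations only
if it is supported on pure Nash equilibria. That paper therefore replaces external
regret by a directional regret built from unit gradients, and shows how to minimize
it from comparisons.

These results leave open what a player can actually earn. Non-identifiability
excludes vanishing regret, but it does not say whether the unavoidable loss is a
small part of the payoff range or nearly all of it. Directional regret does not
settle the matter: minimizing it can force a player to lose almost the entire range
(Proposition~\ref{prop:directional}). We ask:
\begin{quote}\centering
\emph{Which guarantees on the unobserved payoffs can be obtained efficiently from
unilateral comparisons alone?}
\end{quote}

Our answer rests on a different normalization. Comparisons reveal the hyperplane
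that supports the better-than set at the played action $x$. Translate it to the
worst end of the action set, and let $Z(y)$ be the height of an alternative $y$
above this floor, divided by the height of $x$. Every nonnegative concave
representation satisfies $u(y)\le\max\{Z(y),1\}\,u(x)$. Since $Z$ is affine, a
learner can keep its time average at most $1+o(1)$ for all $y$, after truncating
large values. We prove that this is all that can be guaranteed against an
adversary. It is also all that a coordinator of the whole game can guarantee with
subexponentially many comparisons.

\subsection{Contributions}

\noindent\textbf{1. The minimax regret of ordinal learning.}
On every convex body in $\R^d$, the minimax external regret for concave utilities
in $[0,1]$ lies between $T/4$ and $T/4+O(\sqrt{dT\log T})$
(Theorems~\ref{thm:online-lower} and~\ref{thm:upper}). The leading constant does
not depend on the dimension or on the shape of the body. The algorithm runs in
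polynomial time and makes $\widetilde O(d)$ comparisons per round.

\medskip\noindent\textbf{2. A sharp threshold for coarse correlated equilibria.}
An $\varepsilon$-CCE can be computed from polynomially many comparisons if and only
if $\varepsilon\ge1/4$ (Theorems~\ref{thm:cce} and~\ref{thm:lower}). Below the
threshold we prove a $2^{\Omega(N)}$ lower bound, on games in which
$O(N/\varepsilon^2)$ numerical payoff queries suffice for every $\varepsilon>0$.

\medskip\noindent\textbf{3. One algorithm is optimal for all convex criteria.}
Let $\psi(a,b)$ be any continuous penalty for earning $a$ when a fixed deviation
earns $b$, convex and nonincreasing in $a$. We give a formula for the least average
penalty that can be guaranteed on all action sets. Our algorithm attains it without
knowing $\psi$, and improving on it in games takes exponentially many comparisons.

\medskip\noindent\textbf{4. What a single comparison can do.}
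Against an adversary, one comparison per round cannot bring the regret below
$(1/2-2/d)T$. When a player divides a budget among goods and prefers more of each,
one comparison in a Cauchy-distributed direction restores the constant $1/4$
(Theorem~\ref{thm:single}).

\subsection{Related Work}

\noindent\textbf{Learning from ordinal feedback.}
The closest work is \citet{barakat}, whose oracle and notion of ordinal equivalence
we use. Theorem~3.1 there describes the case $\varepsilon=0$ of our equilibrium
problem. \citet{maran} and \citet{liu} prove linear regret lower bounds for ranking
feedback over finitely many actions. The positive results of \citet{liu} use
Plackett--Luce noise, which carries information about utility differences. These
papers do not determine the optimal linear term or an approximation threshold.

\medskip\noindent\textbf{Markets and distortion.}
Our normalization is modeled on the personalized prices of a Lindahl equilibrium
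\citep{foley}, with rounds in the role of agents. \citet{garg} prove that
competitive equilibria with concave utilities achieve a tight fraction $e^{-1/e}$
of the optimal Nash welfare, and \citet{tao} extend this bound to Lindahl
equilibria. Both this constant and the scaling argument in Lemma~\ref{lem:ratio}
come from that literature. We show that the constant is attainable online, from
comparisons, on any convex body and without monotone preferences, and that no
ordinal method improves on it. Distortion in voting also measures cardinal losses
from ordinal input \citep{procaccia,ebadian}, including additive losses
\citep{kahng}. It usually concerns one election over finitely many candidates.

\medskip\noindent\textbf{Portfolios and comparison-based optimization.}
Our weight update is the Soft-Bayes rule of \citet{orseau}, applied to a continuous
prior as in the universal portfolio of \citet{cover}. The bound on average ratios
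is an online form of the competitive optimality of \citet{bell}, and the
implementation by sampling follows \citet{kalai}. To find a supporting hyperplane
we combine bisection on gradient coordinates, as in \citet{zhang}, with the random
perturbation of \citet{lee}. The least concave utilities of \citet{debreu} make
this hyperplane valid for all representations together.

\medskip\noindent\textbf{Query complexity of equilibria.}
Exponential lower bounds are known for fixed points \citep{hirsch}, Nash equilibria
\citep{babichenko}, and exact or deterministically computed correlated equilibria
\citep{hart}. Like these works we hide a long path, and we reveal it one random
step at a time as in \citet{nemirovski}. A sharp threshold requires more than one
dissatisfied player. In our games almost every group of players does essentially no
better than chance, at every profile the algorithm can find.

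\section{Concave Games with Pairwise Preference Feedback}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and
$[a]_+=a\vee0$. An action set $\X\subset\R^d$ is compact and convex, has diameter
$R$, and contains a known ball $x^\circ+\rho\mathbb B_d$. Lower-dimensional sets
are viewed in their affine hulls. The notation $\widetilde O$ hides logarithmic
factors, including those in $R/\rho$. Let
$\mathcal S_d=\{x\in\R^d_+:\sum_jx_j\le1\}$.

\medskip\noindent\textbf{Online learning from comparisons.}
A \emph{representation} of a preference relation $\succeq$ on $\X$ is a continuous
concave function $u:\X\to[0,1]$ such that $a\succeq b$ exactly when $u(a)\ge u(b)$.
In round $t$ the learner plays $x_t$. An adversary, who may see $x_t$, then selects
a relation $\succeq_t$ that has a representation. The learner may compare pairs
$a,b\in\X$, and observes $\sgn(u_t(a)-u_t(b))$. Its external regret for the
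representations $(u_t)$ is
\[
\Reg_T=\max_{y\in\X}\sum_{t=1}^T\bigl(u_t(y)-u_t(x_t)\bigr).
\]
We treat exact comparisons. If each sign is independently correct with probability
$1/2+\nu$, majority votes extend Theorems~\ref{thm:upper} and~\ref{thm:cce} at the
cost of a factor $\widetilde O(\nu^{-2})$ in comparisons.

\medskip\noindent\textbf{Concave games.}
Player $i\in[N]$ has an action set $\X_i\subset\R^{d_i}$ and a continuous utility
$u_i:\prod_j\X_j\to[0,1]$ that is concave in $x_i$. A comparison returns
$\sgn(u_i(a,x_{-i})-u_i(b,x_{-i}))$. Two games are \emph{ordinally equivalent} if
all comparisons agree. A distribution $\mu$ over profiles is an $\varepsilon$-CCE
if $\E_\mu[u_i(y,x_{-i})-u_i(x)]\le\varepsilon$ for all $i$ and $y\in\X_i$. It is a
\emph{robust} $\varepsilon$-CCE if this holds in every ordinally equivalent concave
game.

\medskip\noindent\textbf{Regret criteria.}
A \emph{penalty} is a continuous function $\psi:[0,1]^2\to\R$ that is convex and
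nonincreasing in its first argument. We call $\mu$ a
\emph{$(\psi,\varepsilon)$-equilibrium} if
$\E_\mu\psi(u_i(x),u_i(y,x_{-i}))\le\varepsilon$ for all $i$ and $y$. The choice
$\psi(a,b)=b-a$ gives the $\varepsilon$-CCE.

\begin{definition}[Ordinal value]
The ordinal value of a penalty is the following supremum over pairs of random
variables:
\begin{equation}\label{eq:val}
\val(\psi)=\sup\Bigl\{\E\,\psi\Bigl(\frac{V}{Z\vee1},V\Bigr):
\ 0\le V\le1,\ Z\ge0,\ \E Z\le1\Bigr\}.
\end{equation}
\end{definition}

For $c\in(0,1]$, the penalty $cb-a$ has value $c^2/4$. The upper bound follows from
the arithmetic--geometric mean inequality, which gives
\begin{equation}\label{eq:amgm}
\Bigl[c-\frac1{z\vee1}\Bigr]_+\le\frac{c^2}{4}\Bigl(z\wedge\frac4c\Bigr),
\qquad z\ge0.
\end{equation}
The value is attained when $(V,Z)$ equals $(1,2/c)$ with probability $c/2$ and
$(0,0)$ otherwise.

\section{Payoff Information in Preference Feedback}\label{sec:info}

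\subsection{Limits of Ordinal Learning}

For smooth utilities, the directional regret of \citet{barakat} is
$\max_y\sum_t\ip{D_t}{y-x_t}$, where $D_t$ is the unit vector along
$\nabla u_t(x_t)$. Making it small can conflict with earning anything.

\begin{result}
\begin{proposition}[Directional regret does not protect payoffs]
\label{prop:directional}
There is an i.i.d.\ sequence of linear utilities on $\mathcal S_{m+1}$, with values
in $[0,1]$, on which every learner with expected directional regret at most $o(T)$
has $\E\Reg_T\ge(1-2/\sqrt m-o(1))T$.
\end{proposition}
\end{result}

Some loss is unavoidable for every learner.

\begin{result}
\begin{theorem}[Lower bounds against an adversary]\label{thm:online-lower}
Let $\eta>0$. The following hold for every randomized learner and every $T$, even
if all of $\succeq_t$ is revealed after round $t$.
\begin{enumerate}
\item On every action set, some sequence of affine utilities gives
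$\E\Reg_T\ge(1-\eta)T/4$.
\item For every penalty $\psi$ there is an action set, depending only on $\psi$ and
$\eta$, on which some sequence of utilities and some $y$ give
$\E\sum_t\psi(u_t(x_t),u_t(y))\ge(\val(\psi)-\eta)T$.
\end{enumerate}
\end{theorem}
\end{result}

\subsection{A Normalization That Controls Every Representation}

Fix $\gamma\in(0,1/2]$. To leave room for queries, we work in the smaller body
$\K=\{y^\gamma:y\in\X\}$, where $y^\gamma=(1-\gamma)y+\gamma x^\circ$.

\begin{definition}[Cut and height ratio]
A nonzero vector $g$ is a \emph{cut} for $\succeq$ at $x\in\operatorname{int}\K$ if
$u(w)\le(1+\gamma)u(x)$ for every representation $u$ and every $w\in\X$ with
$\ip g{w-x}\le0$. The \emph{height ratio} of $g$ at $x$ is
\[
Z(y)=\frac{\ip gy-\min_{z\in\K}\ip gz}{\ip gx-\min_{z\in\K}\ip gz}.
\]
\end{definition}

The function $Z$ is affine, nonnegative on $\K$, and equal to $1$ at $x$. It
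depends neither on the length of $g$ nor on the choice of affine coordinates.

\begin{result}
\begin{lemma}[Height ratios bound utility ratios]\label{lem:ratio}
If $g$ is a cut at $x$, then for every representation $u$ and every $y\in\X$,
\begin{equation}\label{eq:ratio}
u(x)\ge(1-2\gamma)\,\frac{u(y)}{Z(y^\gamma)\vee1}.
\end{equation}
\end{lemma}
\end{result}

\begin{result}
\begin{lemma}[Cuts from comparisons]\label{lem:cut}
Given $x\in\operatorname{int}\K$ and $\delta\in(0,1)$, a randomized procedure makes
$O(d\log(dR/(\gamma\rho)))$ comparisons and returns a nonzero vector that is a cut
at $x$ with probability at least $1-\delta$.
\end{lemma}
\end{result}

Lemma~\ref{lem:cut} needs no smoothness and no lower bound on gradients. Its
success event is the same for all representations.

\section{Learning from Height Ratios}\label{sec:learning}

\subsection{An Algorithm That Is Optimal for Every Penalty}

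Set $B=d\log(T+1)+2$, $\lambda=\sqrt{B/T}$ and $\gamma=1/T$. Start with the weight
function $w_1\equiv1$ on $\K$. In round $t$, play the centroid of $w_t$. Apply
Lemma~\ref{lem:cut} there with failure probability $\delta/T$, form the height
ratio $Z_t$, and reweight:
\begin{equation}\label{eq:alg}\tag{RNCP}
x_t=\frac{\int_\K y\,w_t(y)\,dy}{\int_\K w_t(y)\,dy},
\qquad
w_{t+1}(y)=w_t(y)\bigl(1-\lambda+\lambda Z_t(y)\bigr).
\end{equation}
We refer to this rule as ratio-normalized centroid play. Each $w_t$ is log-concave.
Approximate centroids suffice and can be found in polynomial time by sampling
(Appendix~\ref{app:efficient}).

\begin{result}
\begin{theorem}[Payoff guarantees from comparisons]\label{thm:upper}
Let $T\ge36B$. With probability at least $1-\delta$, the actions of \eqref{eq:alg}
satisfy the following for all $y\in\X$ and all representations $u_1,\dots,u_T$
simultaneously.
\begin{enumerate}
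\item For every $c\in(0,1]$,
$\ \frac1T\sum_t[c\,u_t(y)-u_t(x_t)]_+\le c^2/4+5\lambda$.
In particular, $\Reg_T\le T/4+5\sqrt{BT}$.
\item If the $u_t$ are positive, then
$\bigl(\prod_tu_t(x_t)\bigr)^{1/T}\ge
e^{-1/e-10\lambda}\bigl(\prod_tu_t(y)\bigr)^{1/T}$.
\item For every penalty $\psi$, with modulus of continuity $\omega_\psi$,
\[
\frac1T\sum_t\psi(u_t(x_t),u_t(y))\le\val(\psi)+\omega_\psi(4\lambda^{1/3}).
\]
\end{enumerate}
\end{theorem}
\end{result}

Part (i) is informative for small payoffs too. Suppose the best fixed action earns
$v$ per round. Taking $c=(2v)\wedge1$ shows that, up to $5\lambda$, the learner
earns at least $v^2$ if $v\le1/2$ and at least $v-1/4$ otherwise.

The constants $c^2/4$, $1/e$ and $\val(\psi)$ are optimal by
Theorem~\ref{thm:online-lower}. For part (ii), use the penalty
$\log\frac{b+\xi}{a+\xi}$, which is the log-ratio of the positive representation
$(u+\xi)/(1+\xi)$. In \eqref{eq:val}, take $V=1$, and $Z=e$ with probability $1/e$
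and $Z=0$ otherwise. The resulting expectation tends to $1/e$ as $\xi\downarrow0$.

\subsection{Learning from a Single Comparison per Round}

In self-play the number of comparisons per round is immaterial, because all players
can hold their actions fixed while they compute cuts. Against an adversary it
matters.

\begin{result}
\begin{theorem}[One comparison per round]\label{thm:single}
Let $\X=\mathcal S_d$, and allow one comparison per round.
\begin{enumerate}
\item Every learner has $\E\Reg_T\ge(1/2-2/d)T$ on some sequence of affine
utilities.
\item If every $\succeq_t$ is strictly increasing in each coordinate, there is an
efficient learner with $\E\sup_{(u_t)}\Reg_T\le T/4+O((dT)^{3/4})$, where the
supremum is over representations.
\end{enumerate}
\end{theorem}
\end{result}

One comparison cannot distinguish noise from an even mixture of a preference and
its reverse, which gives (i). Monotonicity excludes such reversals. The stability
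of the Cauchy distribution then gives a one-bit estimator of
$\nabla u(x)/\ip{\nabla u(x)}x$.

\section{A Sharp Threshold for Equilibrium Computation}\label{sec:games}

\subsection{Polynomially Many Comparisons at One Quarter}

Let $d=\max_id_i$, and define $B$ and $\lambda$ with this $d$.

\begin{result}
\begin{theorem}[Robust equilibria from comparisons]\label{thm:cce}
In every concave game, each of the following holds with probability at least
$1-\delta$.
\begin{enumerate}
\item If every player runs \eqref{eq:alg} for $T\ge36B$ rounds with confidence
parameter $\delta/N$, the empirical distribution of play is a robust
$(1/4+5\lambda)$-CCE. It is also a
$(\psi,\val(\psi)+\omega_\psi(4\lambda^{1/3}))$-equilibrium of every ordinally
equivalent concave game, for every penalty $\psi$.
\item A coordinator can compute a robust $1/4$-CCE with $\widetilde O(N^5d^3)$
comparisons.
\end{enumerate}
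\end{theorem}
\end{result}

Thus uncoupled play reaches a robust $(1/4+\eta)$-CCE after
$\widetilde O(d^2/\eta^2)$ comparisons per player, however many players there are.

\subsection{Exponentially Many Comparisons Below One Quarter}

Theorem~\ref{thm:online-lower} does not apply to a fixed game. Every concave game
has a pure Nash equilibrium, which is a robust $0$-CCE, and a coordinator is free
to choose the opponents' actions in every query. Nevertheless, this freedom does
not help until the number of queries is exponential.

\begin{result}
\begin{theorem}[Exponential lower bound below the ordinal value]\label{thm:lower}
Let $\psi$ be a penalty and $\varepsilon<\val(\psi)$. There are an action set $\Y$
and a constant $\kappa>0$ with the following properties as $N\to\infty$.
\begin{enumerate}
\item For some distribution over $N$-player concave games with action sets $\Y$ and
$C^\infty$ utilities, every randomized algorithm that makes at most $2^{\kappa N}$
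comparisons outputs a $(\psi,\varepsilon)$-equilibrium with probability $o(1)$.
\item The same holds with $2^{\kappa\sqrt N}$ comparisons for games whose utilities
are instead $O(\sqrt N)$-Lipschitz in the $\ell_1$ norm of the profile.
\end{enumerate}
For $\varepsilon$-CCE with $\varepsilon<1/4$, one can take $\Y$ to be a segment and
each utility to be affine in the player's own action.
\end{theorem}
\end{result}

The algorithm is asked only for an equilibrium of the game it queries, and its
output may have arbitrary support. In the games on segments, two payoff queries
reveal a player's gradient. Online gradient ascent therefore finds an
$\varepsilon$-CCE of these games with $O(N/\varepsilon^2)$ payoff queries.

\medskip\noindent\textbf{Proof idea.}
A random word tells each player which coordinate of its action it wants to
increase. The game contains an exponentially long list of such words. As soon as
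one group of players matches a word noticeably better than chance, the preferences
of all other groups move to a later word. Players switch one at a time, so the game
is continuous although very few players are indifferent at any profile. Until the
list is exhausted, almost everyone faces preferences that behave like those of
Theorem~\ref{thm:online-lower}. Each query uncovers at most one new word.

\section{Conclusion and Future Work}

In concave games, unilateral comparisons cost exactly one quarter of the payoff
range, both for regret and for efficiently computable CCE. Formula~\eqref{eq:val}
gives the cost for every other convex criterion. Our equilibrium lower bound uses
many players and utilities that are not multilinear. The thresholds for a fixed
number of players in growing dimension, and for mixed extensions of finite games,
remain open. We also do not claim that our lower-order terms are optimal.

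\appendix

\section{Proofs for Section~\ref{sec:info}: Payoff Information}

\subsection{Proof of Proposition~\ref{prop:directional}}

\begin{proof}
Number the coordinates $0,\dots,m$ and put $q=1/\sqrt m$. With probability $q$ the
utility is $x_0$, and otherwise it is $x_1+\dots+x_m$. For $x\in\mathcal S_{m+1}$,
\[
\ip{\E D_t}{e_0-x}=q(1-x_0)-q(1-q)\sum_{j\ge1}x_j\ge q^2(1-x_0).
\]
Sublinear directional regret thus forces $\E\sum_t(1-x_{t,0})=o(T)$. The learner
then earns at most $qT+o(T)$ in expectation, while $e_1$ earns $(1-q)T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online-lower}}

The following family is used again in Appendix~\ref{app:lower}. We write $x[j]$ for
a coordinate of an action, with $j\in\mathbb Z_m$.

\begin{result}
\begin{lemma}[Utilities with a hidden type]\label{lem:gadget}
For every penalty $\psi$ and $\eta>0$ there are an integer $m\ge2$, a compact
convex set $\Y\subseteq m\mathcal S_m$, points $y^s\in\Y$, and smooth, concave,
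strictly increasing functions $f_k:[0,m]\to[0,1]$, where $s,k\in\mathbb Z_m$, such
that $u_{j,s}(x):=f_{j-s}(x[j])$ satisfies
\begin{equation}\label{eq:gadget}
\frac1m\sum_s\psi\bigl(u_{j,s}(x),u_{j,s}(y^s)\bigr)=\ell(x[j])
\qquad\text{for all $j$ and $x\in\Y$.}
\end{equation}
Here $\ell$ is continuous, convex and nonincreasing, and
$\ell(1)\ge\val(\psi)-\eta$. For $\psi(a,b)=b-a$, the set $\Y$ can be a segment and
the $f_k$ linear.
\end{lemma}
\end{result}

\begin{proof}
The function $(v,z)\mapsto\psi(v/(z\vee1),v)$ is bounded and continuous. Choose
$(V,Z)$ within $\eta/4$ of the supremum in \eqref{eq:val}. Replacing $Z$ by
$(1-2\xi)Z+\xi$ for small $\xi>0$ loses less than a further $\eta/4$, and ensures
$Z>0$ and $\E Z<1$. By the law of large numbers there are $m\ge2$ pairs $(v_k,z_k)$
with $z_k>0$, $\sum_kz_k\le m$ and
\[
\frac1m\sum_k\psi\Bigl(\frac{v_k}{z_k\vee1},v_k\Bigr)\ge\val(\psi)-\frac{3\eta}4.
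\]
Let $f_k$ approximate $r\mapsto v_k\min\{1,r/z_k\}$ uniformly on $[0,m]$. It can be
given the stated properties by mollifying, adding a small linear term, and slightly
shrinking the range. Put
\[
\Y=m\mathcal S_m,\qquad y^s[j]=z_{j-s},\qquad
\ell(r)=\frac1m\sum_k\psi\bigl(f_k(r),f_k(z_k)\bigr).
\]
Then \eqref{eq:gadget} holds. The function $\ell$ is convex and nonincreasing
because $\psi(\cdot,b)$ is, and $f_k$ is concave and increasing. A close enough
approximation gives $\ell(1)\ge\val(\psi)-\eta$.

For $\psi=b-a$ and $\eta\le1$, take instead $m=2$, $(z_0,z_1)=(2,0)$, $f_0(r)=r/2$,
$f_1(r)=\eta r/2$ and $\Y=\{x\ge0:x[0]+x[1]=2\}$. Then $\ell(1)=(1-\eta)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online-lower}]
For (ii), draw $s,j_1,\dots,j_T$ independently and uniformly, and let
$u_t=u_{j_t,s}$. The relation $\succeq_t$ depends only on $j_t$, so $x_t$ is
independent of $(j_t,s)$. By \eqref{eq:gadget} and Jensen's inequality, the
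expected penalty against $y^s$ in round $t$ is
$\E\frac1m\sum_j\ell(x_t[j])\ge\ell(1)$. Some realization of $(s,j_1,\dots,j_T)$ is
at least as bad as the average. For (i), map $\X$ affinely onto the segment of
Lemma~\ref{lem:gadget} and use the same argument.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}}

\begin{proof}
Let $z$ minimize $\ip g\cdot$ on $\K$, and put $\zeta=Z(y^\gamma)\vee1$. The point
$w=z+(y^\gamma-z)/\zeta$ lies in $\K$ and has $Z(w)\le1$, that is,
$\ip g{w-x}\le0$. Since $u$ is concave and nonnegative,
\[
(1+\gamma)u(x)\ge u(w)\ge u(y^\gamma)/\zeta\ge(1-\gamma)u(y)/\zeta.
\]
Finally, $(1-\gamma)/(1+\gamma)\ge1-2\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

We use the theorem of \citet{debreu}: if a preference relation on a convex set has
a continuous concave utility function, then it has one, $v$, such that every other
is $\phi\circ v$ for a concave increasing $\phi$.

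\begin{proof}
Put $r=\gamma\rho$, so that $x+r\mathbb B_d\subseteq\X$, and set
\[
L=\frac2r,\qquad\epsilon=\frac{\gamma r}{2R},\qquad
\sigma=\frac{\epsilon}{4L\sqrt d},\qquad
\tau=\frac{\epsilon}{10R\sqrt d},\qquad h=\frac{\delta\sigma\tau}{dL}\le\sigma.
\]

\noindent\textbf{Step 1: Reduction to one representation.}
If all actions are indifferent, every nonzero vector is a cut. Otherwise scale
Debreu's function $v$ to have range $[0,1]$, and let $x^*$ maximize it. The point
$x'=x+(r/R)(x-x^*)$ lies in $\X$, and $x=(Rx'+rx^*)/(R+r)$. Hence $v(x)\ge r/(2R)$
and $\epsilon\le\gamma v(x)$. For a representation $u=\phi\circ v$, the ratio
$\phi(s)/s$ is nonincreasing, because $\phi$ is concave and $\phi(0)\ge0$. So
$v(w)\le(1+\gamma)v(x)$ implies $u(w)\le(1+\gamma)u(x)$. It suffices to find $g$
such that
\begin{equation}\label{eq:goal}
w\in\X,\quad\ip g{w-x}\le0\quad\Longrightarrow\quad v(w)\le v(x)+\epsilon.
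\end{equation}

\noindent\textbf{Step 2: Comparisons near a random point.}
All points used below lie in $x+(r/2)\mathbb B_d$. There $v$ is $L$-Lipschitz,
since it is concave with values in $[0,1]$ on $x+r\mathbb B_d$. Draw $p$ uniformly
from $x+[-\sigma,\sigma]^d$. Almost surely $F=\nabla v(p)$ exists. Let
\[
\Delta=\sum_{j=1}^d\bigl(2v(p)-v(p+he_j)-v(p-he_j)\bigr),
\]
a sum of nonnegative terms. For an $L$-Lipschitz function $f$ of one variable, put
$D(s)=f(s)-f(s-h)$, so that $|D|\le Lh$. Then
\[
\int_{-\sigma}^{\sigma}\bigl(2f(s)-f(s+h)-f(s-h)\bigr)ds
=\int_{-\sigma}^{-\sigma+h}D-\int_{\sigma}^{\sigma+h}D\le2Lh^2.
\]
Thus $\E\Delta\le dLh^2/\sigma=\delta\tau h$. With probability at least $1-\delta$
we have $\Delta\le\tau h$, and we assume this from now on.

The function $a\mapsto v(p)+h\ip Fa-v(p+ha)$ is convex and nonnegative. Its values
at $e_j$ and $-e_j$ add up to the $j$th term of $\Delta$, so it is at most $\tau h$
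on the unit $\ell_1$ ball. For $\|a\|_1\le2$, we \emph{test $a$} by asking whether
$p+ha/2\succeq p$. The answer yes implies $\ip Fa\ge0$. The answer no implies
$\ip Fa\le2\tau$.

\medskip\noindent\textbf{Step 3: Bisection.}
Scan the $2d$ vectors $\pm e_j$, keeping a leader $e$. Replace $e$ by the next
vector $e'$ if the test of $e'-e$ says yes. The value $\ip Fe$ never decreases, so
its final value $\alpha$ satisfies $\alpha\ge\|F\|_\infty-2\tau$.

For each $j$, maintain an interval $[s_-,s_+]$ with
$\alpha s_--2\tau\le F_j\le\alpha s_++2\tau$, starting from $[-1,1]$. At its
midpoint $s$, test $e_j-se$. Set $s_-=s$ after yes and $s_+=s$ after no. After
$k=\lceil\log_2(L/\tau)\rceil$ steps, let $g_j$ be the midpoint. It is an odd
multiple of $2^{-k}$, so $g\ne0$ whatever the answers are. Since $|\alpha|\le L$,
we have $\|F-\alpha g\|_\infty\le3\tau$. Since $\alpha\ge-2\tau$, it follows that
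$\|F-[\alpha]_+g\|_\infty\le5\tau$. For $w$ as in \eqref{eq:goal},
\[
v(w)\le v(p)+\ip F{x-p}+\ip F{w-x}
\le v(x)+2L\sigma\sqrt d+5\tau\sqrt d\,R=v(x)+\epsilon.
\]
The procedure makes at most $d(k+2)$ comparisons, and
$L/\tau=40R^2\sqrt d/(\gamma^3\rho^2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:learning}: Learning from Height Ratios}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\bar x_t$ be the centroid of $w_t$. We prove the theorem for any choice of
$x_t\in\K$ such that
\begin{equation}\label{eq:approx}
a(\bar x_t)\le(1+1/T)\,a(x_t)
\quad\text{for every affine function $a$ that is nonnegative on $\K$.}
\end{equation}
Such a point is interior, because $\bar x_t$ is.

\begin{proof}
With probability at least $1-\delta$, all $T$ calls to Lemma~\ref{lem:cut} return
cuts. The rest of the proof is deterministic. Fix $y$ and the representations, and
write $z_t=Z_t(y^\gamma)$. Note that $\lambda\le1/6$, $\lambda T\ge12$ and
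$2\gamma\le\lambda^2$.

\medskip\noindent\textbf{Step 1: The ratios are small on average.}
Since $Z_t$ is affine and $Z_t(\bar x_t)\le1+1/T$, the integral of the weight grows
by a factor of at most $1+1/T$ per round. So the average of $w_{T+1}$ on $\K$ is at
most $e$. Let $\xi=1/(T+1)$. On the set $(1-\xi)y^\gamma+\xi\K$, which has relative
volume $\xi^d$, each affine factor of $w_{T+1}$ is at least $1-\xi$ times its value
at $y^\gamma$. Hence $\xi^d(1-\xi)^Tw_{T+1}(y^\gamma)\le e$. Taking logarithms,
\begin{equation}\label{eq:logbudget}
\sum_t\log\bigl(1+\lambda(z_t-1)\bigr)\le B=\lambda^2T.
\end{equation}
This remains true with $z_t\wedge M$ in place of $z_t$. Using
$\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we get
\begin{equation}\label{eq:budget}
\frac1T\sum_t(z_t\wedge M)\le1+(1+M^2)\lambda\qquad\text{for every }M\ge1.
\end{equation}

\noindent\textbf{Step 2: Proof of (i).}
By \eqref{eq:ratio} and \eqref{eq:amgm},
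$[c\,u_t(y)-u_t(x_t)]_+\le\frac{c^2}4(z_t\wedge\frac4c)+2\gamma$. By
\eqref{eq:budget}, the average of the right side is at most
$c^2/4+(c^2/4+4)\lambda+\lambda^2\le c^2/4+5\lambda$.

\medskip\noindent\textbf{Step 3: Proof of (ii).}
Let $f(z)=\lambda^{-1}\log(1+\lambda(z-1))$. We claim that
\[
\log(z\vee1)\le(1+f(z)+25\lambda)/e\qquad\text{for all }z\ge0.
\]
For $z\le6$, this follows from $f(z)\ge z-1-25\lambda$ and $\log(z\vee1)\le z/e$.
For $z\ge6$, we have $1+\lambda(z-1)\le z/3$. So the right side has derivative at
least $3/(ez)>1/z$, which proves the claim. Now \eqref{eq:ratio} and
\eqref{eq:logbudget} give
\[
\sum_t\log\frac{u_t(y)}{u_t(x_t)}
\le\frac{1+26\lambda}{e}\,T-T\log\Bigl(1-\frac2T\Bigr)
\le\frac Te+9.6\lambda T+3\le\frac Te+10\lambda T.
\]

\noindent\textbf{Step 4: Proof of (iii).}
Take $M=\lambda^{-1/3}$ and $\tilde z_t=(z_t\wedge M)/(1+2\lambda^{1/3})$. By
\eqref{eq:budget}, the average of the $\tilde z_t$ is at most $1$. Moreover,
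\[
\frac1{\tilde z_t\vee1}\le\frac{1+2\lambda^{1/3}}{(z_t\wedge M)\vee1}
\le\frac1{z_t\vee1}+3\lambda^{1/3}.
\]
So \eqref{eq:ratio} gives $u_t(x_t)\ge u_t(y)/(\tilde z_t\vee1)-4\lambda^{1/3}$.
Since $\psi$ is nonincreasing in its first argument,
\[
\psi(u_t(x_t),u_t(y))\le
\psi\Bigl(\frac{u_t(y)}{\tilde z_t\vee1},u_t(y)\Bigr)+\omega_\psi(4\lambda^{1/3}).
\]
For a uniformly random $t$, the pair $(u_t(y),\tilde z_t)$ is feasible in
\eqref{eq:val}. Averaging over $t$ finishes the proof.
\end{proof}

\subsection{Polynomial-Time Implementation}\label{app:efficient}

We assume membership and linear optimization oracles for $\X$ and count arithmetic
operations. The weight $w_t$ is a product of positive affine functions, hence
log-concave. Each factor is at least $5/6$, and Step~1 above applied to the first
$t-1$ rounds gives $w_t\le e^B$. Log-concave sampling \citep{lovasz} and averaging
therefore produce a point $\hat x$ within $\xi\rho/2$ of $\bar x_t$, where
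$\xi=1/(T+1)$. This takes time polynomial in $d$, $T$, $R/\rho$ and the logarithm
of the inverse failure probability. Play $x_t=(1-\xi)\hat x+\xi x^\circ$. Then
$x_t=(1-\xi)\bar x_t+\xi w$ for some
$w\in x^\circ+(\rho/2)\mathbb B_d\subseteq\K$, which implies \eqref{eq:approx}.

\subsection{Proof of Theorem~\ref{thm:single}}

\begin{proof}
\noindent\textbf{Proof of (i).}
Draw $j$ uniformly from $[d]$. Draw $a\in\R^d$ with $a_j$ uniform on $[1-1/d,1]$
and the other coordinates uniform on $[0,1/d]$, independently. In each round a fair
coin selects $u_t(x)=\ip ax$ or $u_t(x)=(1-\ip ax)/d$.

We show by induction that the learner's history is independent of $(j,a)$. Given
such a history, two distinct compared actions are almost surely not tied, since $a$
has a density. The fresh coin then makes the answer a uniform sign, independent of
$(j,a)$. It follows that $\E\ip a{x_t}\le2/d$. In expectation the learner earns at
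most $3/(2d)$ per round, and $e_j$ earns at least $(1-1/d)/2$.

\medskip\noindent\textbf{Proof of (ii).}
Let $\gamma=d^{3/4}T^{-1/4}$. We may assume $\gamma\le1/2$, since the bound is
trivial otherwise. Define $\K$ with $x^\circ=\mathbf 1/(2d)$, and put
$\sigma=\gamma^2/(2d)$ and $h=\sigma/(T\sqrt d)$.

After playing $x=x_t\in\K$, draw $p$ uniformly from $x+[-\sigma,\sigma]^d$. Then
$(1-\gamma)x\le p\le(1+\gamma)x$ coordinatewise, $p_j\ge\gamma/(4d)$, and
$\sum_jp_j\le1-\gamma/4$. Draw independent standard Cauchy variables $C_j$, and let
$U$ be the unit vector along $(p_jC_j)_j$. The point $p+hU$ is feasible. Let $Y=1$
if $p+hU\succ_tp$, and $Y=-1$ otherwise. Define
\[
\widehat P_{t,j}=\frac{\pi\,Y\,C_j}{p_j(1+C_j^2)},\qquad\text{so that}\qquad
\|\widehat P_t\|\le\Gamma:=\frac{2\pi d^{3/2}}{\gamma}.
\]
Let $x_{t+1}$ be the Euclidean projection of $x_t+\widehat P_t/(\Gamma\sqrt T)$
onto $\K$.

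Fix one representation $v$ of $\succeq_t$. Almost surely $F=\nabla v(p)$ exists and
has positive entries. Put $P_t=F/\ip Fp$. The sum $\sum_kF_kp_kC_k$ is Cauchy with
scale $\ip Fp$, so
\[
\E\sgn\Bigl(\sum_kF_kp_kC_k+sF_jp_j\Bigr)=\frac2\pi\arctan(s\,p_jP_{t,j}).
\]
View $s$ as a shift of the density of $C_j$, and differentiate at $s=0$. This gives
\[
\E\Bigl[\sgn\ip FU\,\frac{2C_j}{1+C_j^2}\Bigr]=\frac2\pi\,p_jP_{t,j}.
\]
Hence $\widehat P_t$ would have conditional mean $P_t$, given $p$ and the past, if
$Y$ were replaced by $\sgn\ip FU$. By concavity, the two signs differ only if $p$
lies within distance $h$ before the first maximizer of $v$ on the line through $p$
in direction $U$. Given $U$, this has probability at most
$h\sqrt d/(2\sigma)=1/(2T)$.

Projected gradient ascent has pathwise regret $O(\Gamma\sqrt T)$ for the vectors
$\widehat P_t$. Correcting the wrong signs costs $O(\Gamma)$ in expectation. The
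remaining errors are martingale differences, whose sum has expected norm at most
$\Gamma\sqrt T$. Therefore
\[
\E\max_{y\in\X}\sum_t\ip{P_t}{y^\gamma-x_t}=O(\Gamma\sqrt T)=O(\gamma T).
\]

Finally, let $z_t=\ip{P_t}{y^\gamma}\ge0$. The point $w=y^\gamma/(z_t\vee1)$ has
$\ip F{w-p}\le0$, so $w\preceq_tp$. For every representation $u_t$, monotonicity
and concavity give
\[
(1+\gamma)u_t(x_t)\ge u_t(p)\ge u_t(w)\ge(1-\gamma)u_t(y)/(z_t\vee1).
\]
By \eqref{eq:amgm}, $u_t(y)-u_t(x_t)\le z_t/4+2\gamma$. Sum over $t$, and use
$\ip{P_t}{x_t}\le1+2\gamma$ and $\gamma T=(dT)^{3/4}$.
\end{proof}

\section{Proofs for Section~\ref{sec:games}: The Equilibrium Threshold}

\subsection{Proof of Theorem~\ref{thm:cce}}

\begin{proof}
Part (i) is Theorem~\ref{thm:upper}, applied to the functions
$u_i(\cdot,x_{-i,t})$ for each player.

For (ii), choose $T=\widetilde O(N^2d)$ so that $\lambda\le1/(24N)$. We first show
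how to compute approximate best responses. Run \eqref{eq:alg} for $T$ rounds
against a fixed preference, and select the most preferred iterate with $T-1$ more
comparisons. Let $y$ be a best response. By \eqref{eq:budget} with $M=2$, some round
has $z_t\le1+5\lambda$. By \eqref{eq:ratio}, the selected action is within
$6\lambda$ of optimal for every representation.

Now run $N$ phases of $T$ rounds. In phase $j$, all players except $j$ run fresh
copies of \eqref{eq:alg}. In each round, player $j$ computes an approximate best
response to their current actions, and the others then make their comparisons.
Theorem~\ref{thm:upper} applies because its adversary may see the current action.
Over all $NT$ profiles, each player's average regret in every representation is at
most
\[
\Bigl(1-\frac1N\Bigr)\Bigl(\frac14+5\lambda\Bigr)+\frac{6\lambda}N
\le\frac14-\frac1{4N}+6\lambda\le\frac14.
\]
We compute $O(NT(N+T))$ cuts and divide the failure probability among them. This
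takes $\widetilde O(N^5d^3)$ comparisons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Rescale $\psi$ and $\varepsilon$ so that $|\psi|\le1$. Choose $\eta>0$ with
$\val(\psi)-9\eta>\varepsilon$, and apply Lemma~\ref{lem:gadget}. Choose
$\theta\in(0,1/5)$ such that
\begin{equation}\label{eq:theta}
\ell(1+5\theta)\ge\val(\psi)-2\eta.
\end{equation}
Split the players into $G=\lceil1/\eta\rceil+1$ groups of size
$n=\lfloor N/G\rfloor$. Give any remaining players constant utilities and ignore
them. Players are now pairs $(g,i)\in[G]\times[n]$. For part (i), set
\[
H=\theta n,\qquad K=\bigl\lfloor e^{\theta H/m^2}\bigr\rfloor,\qquad S=2.
\]
For large $n$ these parameters satisfy
\begin{equation}\label{eq:params}
K\le e^{\theta H/m^2},\qquad SH\le2\theta n,\qquad S\le\eta n,\qquad H\ge\sqrt n.
\end{equation}

\noindent\textbf{Step 1: The random game.}
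Draw symbols $\omega^k_{g,i}$ for $k\in[K]$, and types $s_{g,i}$, independently and
uniformly from $\mathbb Z_m$. We call $\omega^k$ the $k$th \emph{word}. For a group
$g$, an index $k$ and a nonempty interval $P\subseteq[n]$, define the \emph{excess}
\[
E_{g,k,P}(x)=\sum_{i\in P}\bigl(x_{g,i}[\omega^k_{g,i}]-1-\theta\bigr).
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,H]$ and to $1$ on
$[2H,\infty)$. For $1\le k<K$, put
\begin{equation}\label{eq:trigger}
c^g_k(x)=1-\prod_{g'\ne g}\ \prod_{k'\ge k}\ \prod_P
\bigl(1-\chi(E_{g',k',P}(x))\bigr).
\end{equation}
The sequence $c^g=(c^g_k)_k$ is nonincreasing in $k$ and does not depend on the
actions of group $g$.

From $c^g$ we compute an \emph{index} and an \emph{amplitude} for each player of
group $g$. Let $\varphi:\R\to[0,1]$ be smooth, equal to $0$ near the integers and
to $1$ at distance at least $1/(2n)$ from them. Define
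\begin{equation}\label{eq:selector}
t_{g,i}=1+\sum_{k<K}c^g_k+\frac{i-1}n,\qquad
k_{g,i}=\lfloor t_{g,i}\rfloor\in[K],\qquad\beta_{g,i}=\varphi(t_{g,i}).
\end{equation}
The following properties are immediate.
\begin{enumerate}[label=(P\arabic*)]
\item If $c^g_k=1$, then $k_{g,i}>k$ for all $i$.
\item If $c^g_k=0$, then $k_{g,i}\le k$ for all $i$.
\item In each group, $[n]$ splits into at most $S$ intervals on which the index is
constant, and at most $S$ players have amplitude below $1$.
\end{enumerate}
Writing $j_{g,i}(x)=\omega_{g,i}^{k_{g,i}(x)}$, the utility of player $(g,i)$ is
\[
U_{g,i}(x)=\beta_{g,i}(x)\,u_{j_{g,i}(x),\,s_{g,i}}(x_{g,i}).
\]
It takes values in $[0,1]$. It is concave in $x_{g,i}$, and affine when the $f_k$
are linear. It is $C^\infty$ because the amplitude vanishes near every profile
where the index changes. The player is indifferent among all actions if
$\beta_{g,i}=0$, and otherwise ranks them by coordinate $j_{g,i}$. In particular,
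comparisons do not depend on the types.

\medskip\noindent\textbf{Step 2: Each query reveals at most one word.}
For a fixed profile $x$, the variables $x_{g,i}[\omega^k_{g,i}]$ are independent,
lie in $[0,m]$, and have mean at most $1$. By Hoeffding's inequality,
\[
\mathbb P\bigl(E_{g,k,P}(x)>H\bigr)
\le\exp\Bigl(-\frac{2(H+\theta|P|)^2}{m^2|P|}\Bigr)\le e^{-8\theta H/m^2}.
\]
So if $x$ is independent of $\omega^k,\dots,\omega^K$, the probability that some
excess of index at least $k$ exceeds $H$ at $x$ is at most
$\varrho:=GKn^2e^{-8\theta H/m^2}$. By \eqref{eq:params}, $K\varrho=o(1)$.

Fix the random seed of an algorithm that makes at most $K-1$ queries. Complete the
opponents' actions in each query to a full profile, using a fixed default action.
In a \emph{simulated run}, answer query $t$ as if all excesses of index at least
$t$ were zero. By (P2), this answer uses only $\omega^1,\dots,\omega^t$. By
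induction, query $t$ of the simulated run is a function of
$\omega^1,\dots,\omega^{t-1}$. Its simulated answer is therefore the true one,
except with probability $\varrho$. So the real and simulated runs coincide, except
with probability $K\varrho$.

Let $\mu$ be the output of the simulated run. It is a function of
$\omega^1,\dots,\omega^{K-1}$. Call a profile \emph{terminal} if some excess of
index $K$ exceeds $H$ there. By Fubini's theorem, the expected $\mu$-measure of the
terminal profiles is at most $\varrho$. Except with probability $\varrho/\eta$,
this measure is at most $\eta$.

\medskip\noindent\textbf{Step 3: Nonterminal profiles have large penalty.}
Fix the words and a nonterminal profile $x$. Let $r_g$ be the largest $k$ such that
$E_{g,k,P}(x)\ge2H$ for some $P$, and let $r_g=0$ if there is none. Then $r_g<K$.
Choose a group $g^*$ that maximizes $r_g$.

Let $g\ne g^*$. If $r_{g^*}\ge1$, then $c^g_{r_{g^*}}=1$. So by (P1), or trivially
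if $r_{g^*}=0$, all indices in group $g$ exceed $r_{g^*}\ge r_g$. On each interval
of (P3), the excess of the corresponding word is therefore below $2H$. Summing over
these intervals and using \eqref{eq:params},
\[
\frac1n\sum_ix_{g,i}[j_{g,i}(x)]\le1+\theta+\frac{2SH}n\le1+5\theta.
\]
By Jensen's inequality and \eqref{eq:theta},
\[
\frac1n\sum_i\ell\bigl(x_{g,i}[j_{g,i}(x)]\bigr)\ge\val(\psi)-2\eta.
\]

Let $\Psi_{g,i}(x)$ be the penalty of player $(g,i)$ at $x$ against the deviation
$y^{s_{g,i}}$. When $\beta_{g,i}(x)=1$, its expectation over the type is
$\ell(x_{g,i}[j_{g,i}(x)])$, by \eqref{eq:gadget}. The exceptions are the group
$g^*$ and at most $S$ players in each other group, and each exception costs at most
$2$. Thus
\begin{equation}\label{eq:avg}
\E_s\,\frac1{Gn}\sum_{g,i}\Psi_{g,i}(x)
\ge\val(\psi)-2\eta-\frac{2S}n-\frac2G\ge\val(\psi)-6\eta.
\end{equation}

\noindent\textbf{Step 4: Conclusion of (i).}
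Condition on words for which the terminal profiles have $\mu$-measure at most
$\eta$. This fixes $\mu$ and leaves the types independent and uniform. The variable
$\E_{x\sim\mu}\Psi_{g,i}(x)$ lies in $[-1,1]$ and depends only on $s_{g,i}$. By
\eqref{eq:avg}, the average of these $Gn$ independent variables has mean at least
$\val(\psi)-8\eta$. By Hoeffding's inequality, it is at least
$\val(\psi)-9\eta>\varepsilon$, except with probability $e^{-\eta^2Gn/2}$. In that
case some player violates the equilibrium condition. The real run therefore
succeeds with probability at most
\[
K\varrho+\varrho/\eta+e^{-\eta^2Gn/2}=o(1).
\]
Since $K=2^{\Omega(N)}$, part (i) follows.

\medskip\noindent\textbf{Step 5: The Lipschitz construction.}
The rule \eqref{eq:selector} can sweep through exponentially many indices over a
short distance. For part (ii) we replace it by a rule that can skip indices. Set
\[
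H=\sqrt n,\qquad\Lambda=\lfloor\theta\sqrt n/m^2\rfloor,\qquad
K=2^\Lambda,\qquad S=\Lambda+1.
\]
Then \eqref{eq:params} holds for large $n$. Let $\chi$ be linear on $[H,2H]$, and
let $c^g_k$ be the maximum of $\chi(E_{g',k',P})$ over the range in
\eqref{eq:trigger}. With $c^g_0=1$ and $c^g_K=0$, the numbers
$\pi(k)=c^g_{k-1}-c^g_k$ form a probability distribution on $[K]$.

The dyadic subintervals of $[K]$ with $\pi$-mass above $1/2$ intersect pairwise.
They therefore form a chain of at most $S$ intervals. Put $\tau_i=1/2+i/(4n)$, and
let $I_i$ be the smallest dyadic interval with $\pi(I_i)>\tau_i$. If $I_i$ is a
singleton, let $k_{g,i}$ be its element. Otherwise let $k_{g,i}$ be the largest
element of its left half. Define
\[
\beta_{g,i}=\min\Bigl\{1,\ 8n\min_{I\text{ dyadic}}|\pi(I)-\tau_i|\Bigr\}.
\]

If $I_i$ is not a singleton, both of its halves have positive mass, by minimality.
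So $k_{g,i}$ always lies between the smallest and the largest point of the support
of $\pi$. This gives (P1) and (P2). The intervals $I_i$ increase with $i$ along the
chain, which gives the first half of (P3). If $\beta_{g,i}<1$, then $\tau_i$ is at
distance less than $1/(8n)$ from the mass of an interval in the chain. Each such
interval accounts for at most one $i$, which gives the second half. Steps~2--4 now
apply unchanged, with $K=2^{\Omega(\sqrt N)}$.

Each excess is $1$-Lipschitz in the $\ell_1$ norm. Each $\pi(I)$ is a difference of
two of the $c^g_k$, so it is $(2/H)$-Lipschitz. Hence $\beta_{g,i}$ is
$16\sqrt n$-Lipschitz. If $I_i$ differs at two profiles, then some $\pi(I)$ equals
$\tau_i$ at a point of the segment between them, and the amplitude vanishes there.
Since the functions $u_{j,s}$ are bounded by $1$ and $O(1)$-Lipschitz, $U_{g,i}$ is
$O(\sqrt N)$-Lipschitz.
\end{proof}

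\end{document}
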